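# A Short Proof of the Limits of Risk Ratios for Two Families of Shrinkage Estimators in Large Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Let $X\sim N_p(\theta,\sigma^2I_p)$ with $\|\theta\|^2/(p\sigma^2)\to c>0$. Hamdaoui, Mezouar, Benmansour and Bouguenna showed that the risk ratios to $X$ of the Li–Kuo and Benmansour–Mourid estimators tend to $c/(1+c)$ as $p\to\infty$, when the variance is known or is estimated with $n\to\infty$ degrees of freedom. We give a short, self-contained proof based on the triangle inequality in $L^2$, with explicit uniform error bounds. It also gives their fixed-$n$ limit for the second family, when the support condition is placed on $\|X\|^2/\sigma^2$, as in their proof. If that condition is placed on $\|X\|^2$, as in their statement, we show that the fixed-$n$ limit holds for the whole family exactly when $\sigma^2(1+c)>1$.*

**Keywords:** *James-Stein estimator, linear shrinkage, quadratic risk, risk ratio, triangle inequality.*

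## I. Introduction

C. Stein [14] discovered that an observation $X\sim N_p(\theta,\sigma^2I_p)$ is an inadmissible estimator of its mean when $p\ge3$, for the risk $R(\delta,\theta)=E\|\delta-\theta\|^2$. The gain brought by another estimator $\delta$ is measured by the risk ratio
$$\rho(\delta)=\frac{R(\delta,\theta)}{R(X,\theta)}=\frac{R(\delta,\theta)}{p\sigma^2}.$$
When the variance is known, we take $\sigma=1$. When it is unknown, we also observe $S^2\sim\sigma^2\chi_n^2$, independent of $X$. The estimator of W. James and C. Stein [11] is $\delta_{JS}=(1-A)X$, where
$$A=\frac{p-2}{\|X\|^2}\quad(\sigma\text{ known}),\qquad A=\frac{(p-2)S^2}{(n+2)\|X\|^2}\quad(\sigma\text{ unknown}).$$

G. Casella and J.T. Hwang [6] worked with known variance under the condition
$$\lim_{p\to\infty}\frac{\|\theta\|^2}{p\sigma^2}=c\in(0,\infty),\tag{H}$$
and proved that $\rho(\delta_{JS})\to c/(1+c)$. For unknown variance, D. Benmansour and A. Hamdaoui [3] obtained this limit as $n,p\to\infty$, and the limit $(c+\frac2{n+2})/(1+c)$ for fixed $n$. General classes were studied as $n,p\to\infty$ in [8], [9] and [1], under conditions on the shrinkage function.

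A. Hamdaoui, N. Mezouar, D. Benmansour and D. Bouguenna [10, Theorems 4, 5, 6 and 8] found the limits for two families that improve on $\delta_{JS}$: that of T.F. Li and W.H. Kuo [12], and that of D. Benmansour and T. Mourid [4]. Their proofs take the limits for $\delta_{JS}$ from [3] and [6]. The upper bounds then come from domination theorems. The lower bounds come from exact risk formulas, which are estimated using Poisson mixtures, Stirling's formula, a non-central chi-square identity and a tail probability.

In this paper we prove these four theorems without any of those ingredients. Each estimator is close in $L^2$ to one rule that is linear in $X$, and the risk of that rule takes one line to compute. For the first family, closeness follows from an orthogonality relation at $\theta=0$. For the second, it follows from a pointwise inequality. Known and unknown variance are treated together. The fixed-$n$ part of Theorem 8 of [10] has two readings, one of which is false for small $\sigma$, and we settle both.

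Comparing $\delta_{JS}$ with an ideal linear rule is an old idea. It goes back to Stein [14], is explained by R. Beran [5], and underlies the oracle inequality of D.L. Donoho and I.M. Johnstone [7]. The special role of $\theta=0$ is familiar from proofs of domination; see [2, Lemma 3.2] and Y. Maruyama and A. Takemura [13]. Our contribution is to bound the *size* of the two corrections to $\delta_{JS}$, so that the risks of the corrected estimators never have to be calculated.

Section II sets up the comparison and Section III treats the two families. Section IV gives the counterexample for small $\sigma$. Two classical moment inequalities are proved in the Appendix.

## II. Preliminary

Throughout, $p\ge5$ and
$$U=\frac{\|X\|^2}{\sigma^2},\qquad\lambda=\frac{\|\theta\|^2}{\sigma^2},\qquad a=\frac p{p+\lambda}\in(0,1].$$
Put
$$V=1,\quad\varepsilon=0\quad(\sigma\text{ known}),\qquad V=\frac{S^2}{(n+2)\sigma^2},\quad\varepsilon=\frac1{n+2}\quad(\sigma\text{ unknown}).$$
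In both cases $V$ is independent of $X$, and
$$A=\frac{(p-2)V}{U},\qquad EV=EV^2=1-2\varepsilon,\qquad EU=p+\lambda=\frac pa.\tag{2.1}$$

For a random vector $Z$ we use the norm $N(Z)=\sigma^{-1}(E\|Z\|^2)^{1/2}$. Thus $p\,\rho(\delta)=N(\delta-\theta)^2$, and $N(TX)^2=E(T^2U)$ for any real random variable $T$. The symbols $E_0$ and $N_0$ refer to $\theta=0$.

The comparison rule is $\delta^*=(1-aV)X$. Since $\delta^*-\theta=(1-aV)(X-\theta)-aV\theta$, its risk ratio is
$$\rho^*=E(1-aV)^2+\frac{a^2\lambda}{p}EV^2=1-(1-2\varepsilon)a.$$
Under (H) we have $a\to1/(1+c)$, and therefore
$$\rho^*\to\frac c{1+c}\quad(\sigma\text{ known, or }n,p\to\infty),\qquad\rho^*\to\frac{c+\frac2{n+2}}{1+c}\quad(n\text{ fixed}).\tag{2.2}$$

**Lemma 1** *We have $N\big((A-aV)X\big)^2\le8$. Consequently, every estimator $\delta$ satisfies*
$$\left|\sqrt{\rho(\delta)}-\sqrt{\rho^*}\right|\le\frac{\sqrt8+N(\delta-\delta_{JS})}{\sqrt p}.\tag{2.3}$$

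**Proof.** Expand the square, then use (2.1) and the bound $EU^{-1}\le a/(p-4)$ from Lemma 5 of the Appendix:
$$
\begin{aligned}
E\{(A-aV)^2U\}&=(1-2\varepsilon)\left\{(p-2)^2EU^{-1}-2a(p-2)+ap\right\}\\
&\le a\left\{\frac{(p-2)^2}{p-4}-(p-4)\right\}=4a\,\frac{p-3}{p-4}\le8.
\end{aligned}
$$
As $\delta^*-\delta_{JS}=(A-aV)X$, the triangle inequality for $N$ gives (2.3). ■

## III. Main results

By (2.3), it remains only to bound $N(\delta-\delta_{JS})$ for each family.

### 3.1. Family of Li and Kuo

For $2<r<(p+2)/2$, let $\delta_r=\delta_{JS}+\gamma WX$, with $W$ and $\gamma$ as follows [10, (3.1) and (3.5)].

**$\sigma$ known:**
$$W=\|X\|^{-r},\qquad\gamma=(r-2)\,2^{\frac{r-2}2}\,\frac{\Gamma(\frac{p-r}2)}{\Gamma(\frac{p-2r+2}2)}.$$

**$\sigma$ unknown:**
$$W=\left(\frac{S^2}{\|X\|^2}\right)^{r/2},\qquad\gamma=\frac{r-2}2\,\frac{n+p}{n+2}\,\frac{\Gamma(\frac{n+r}2)\,\Gamma(\frac{p-r}2)}{\Gamma(\frac{n+2r}2)\,\Gamma(\frac{p-2r+2}2)}.$$

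**Theorem 2** *For $p\ge5$, every $\theta$ and every $2<r<(p+2)/2$,*
$$\left|\sqrt{\rho(\delta_r)}-\sqrt{\rho^*}\right|\le3\sqrt{2/p}+\sqrt{2\varepsilon}.$$
*Hence, under (H), $\rho(\delta_r)\to c/(1+c)$ as $p\to\infty$ if $\sigma$ is known, and as $n,p\to\infty$ if $\sigma$ is unknown. The exponent $r$ may vary with $n$ and $p$.*

**Proof.** Put $h=\gamma WX$ and $\beta=1+(p-2)\varepsilon$. Thus $\beta=1$ for known variance and $\beta=(n+p)/(n+2)$ for unknown variance. The central moment formula
$$E\{(\chi_k^2)^s\}=2^s\,\frac{\Gamma(\frac k2+s)}{\Gamma(\frac k2)}\qquad(s>-k/2)$$
gives, in both cases,
$$\gamma=(r-2)\beta\,\frac{E_0W}{E_0(W^2U)},\qquad\frac{E_0(UW)}{E_0W}=p-r,\qquad\frac{E_0(VW)}{E_0W}=1+(r-2)\varepsilon.$$
All these moments are finite because $r<(p+2)/2$. It follows that
$$-\sigma^{-2}E_0\langle\delta_{JS},h\rangle=\gamma\,E_0\big[\{(p-2)V-U\}W\big]=\gamma(r-2)\beta\,E_0W=N_0(h)^2.$$
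So at $\theta=0$, the correction $h$ is orthogonal in $L^2$ to $\delta_{JS}+h$. By Pythagoras' theorem and $E_0U^{-1}=1/(p-2)$,
$$N_0(h)^2\le N_0(\delta_{JS})^2=E_0\{(1-A)^2U\}=p-(p-2)(1-2\varepsilon)=2\beta.$$

Finally, $W^2U$ is a constant multiple of $V^rU^{1-r}$. Independence and Lemma 5 therefore give, for every $\theta$,
$$N(h)\le N_0(h)\le\sqrt{2\beta}\le\sqrt2+\sqrt{2\varepsilon p}.$$
Now apply (2.3) and (2.2). ■

This proves Theorems 4 and 5 of [10].

### 3.2. Family of Benmansour and Mourid

Let $\delta_\psi=\delta_{JS}+l\psi X$, where $l>0$ and $\psi$ is a measurable function of the observations with
$$0\le l\psi\le2(A-1)_+.\tag{3.1}$$
The estimators (3.8) and (3.10) of [10], for known and unknown variance respectively, satisfy (3.1). They also satisfy a support condition, which we need only for fixed $n$. Both $l$ and $\psi$ may vary with $n$ and $p$.

**Theorem 3** *Let $p\ge5$ and assume (3.1).*

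*(i) For every $\theta$,*
$$\left|\sqrt{\rho(\delta_\psi)}-\sqrt{\rho^*}\right|\le6\sqrt{2/p}+2\sqrt{2\varepsilon}.$$
*Hence, under (H), $\rho(\delta_\psi)\to c/(1+c)$ as $p\to\infty$ if $\sigma$ is known, and as $n,p\to\infty$ if $\sigma$ is unknown.*

*(ii) Suppose also that $\psi=0$ whenever $U>M(p-2)$, for a constant $M>0$. If $aM<1$, then*
$$\left|\sqrt{\rho(\delta_\psi)}-\sqrt{\rho^*}\right|\le\frac{6\sqrt{2/p}}{1-aM}.$$
*Hence, if $\sigma$ is unknown, $n$ is fixed, (H) holds and $M<1+c$, then*
$$\lim_{p\to\infty}\rho(\delta_\psi)=\frac{c+\frac2{n+2}}{1+c}.\tag{3.2}$$

**Proof.** (i) Since $a\le1$,
$$l\psi\le2|A-a|\le2|A-aV|+2a|V-1|.$$
By (2.1), $E\{a^2(V-1)^2U\}=2\varepsilon ap\le2\varepsilon p$. Lemma 1 then gives $N(l\psi X)\le2\sqrt8+2\sqrt{2\varepsilon p}$.

(ii) Where $\psi\ne0$ we have $V=AU/(p-2)\le MA$, so that $A-aV\ge(1-aM)A$. Since $l\psi\le2A$, we obtain everywhere
$$l\psi\le\frac{2\,|A-aV|}{1-aM}.$$
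Lemma 1 then gives $N(l\psi X)\le2\sqrt8/(1-aM)$.

In both cases (2.3) yields the stated bound, and (2.2) yields the limit. For (3.2), note that $aM\to M/(1+c)<1$. ■

Part (i) proves Theorem 6 of [10] and the joint limit in its Theorem 8.

Part (ii) concerns the fixed-$n$ limit in Theorem 8, where $\psi(\cdot,S^2)$ is supported in $[0,b]$ with $b\le p-2$. This condition can be read in two ways, which agree when $\sigma=1$.

* In the risk formula and the proof in [10], the first argument of $\psi$ is integrated over $[0,b]$ against the law $\chi_p^2(\lambda)$, so it stands for $U$. Then $M=1$, and (3.2) holds for all $\sigma>0$ and $c>0$.
* In definition (3.10) of [10], the first argument is written $\|X\|^2$. Then $M=\sigma^{-2}$, and (3.2) holds for every fixed $\sigma$ with $\sigma^2(1+c)>1$. For every other $\sigma$ the assertion is false, as we show next.

## IV. Illustration of the support condition

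This section is not used in the proofs above. We take the function $\psi$ from the simulations of [10] and cut it off at $\|X\|^2=p-2$. That paper prints its indicator both as $A-1\ge0$ and as $A-1\ge1$, so we allow either threshold.

**Proposition 4** *Let $\sigma$ be unknown, and fix $n$, $\sigma$ and $c>0$ with $\sigma^2(1+c)\le1$. For $k=1$ or $2$, take*
$$\theta=\sigma\sqrt c\,(1,\dots,1),\qquad l\psi=(A-1)\mathbf 1_B,\qquad B=\{A\ge k,\ \|X\|^2\le p-2\}.$$
*Then*
$$\limsup_{p\to\infty}\rho(\delta_\psi)<\frac{c+\frac2{n+2}}{1+c}.$$

**Proof.** The estimator $\delta_\psi$ equals $0$ on $B$ and $\delta_{JS}$ elsewhere. Hence
$$R(\delta_{JS},\theta)-R(\delta_\psi,\theta)=E\{(A-1)^2\|X\|^2\mathbf 1_B\}+2E\{(A-1)\mathbf 1_B\langle X,\theta\rangle\}.$$
The last term is non-negative. Indeed, $(A-1)\mathbf 1_B$ is non-negative and even in $X$, and the density $f$ of $X$ satisfies $\langle x,\theta\rangle\{f(x)-f(-x)\}\ge0$.

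If $V\ge2(1+c)$ and $p\le U\le(1+c)(p-2)$, then $A\ge2$, the event $B$ occurs, and $(A-1)^2U\ge p$. Thus
$$\rho(\delta_{JS})-\rho(\delta_\psi)\ge P\{V\ge2(1+c)\}\;P\{p\le U\le(1+c)(p-2)\}.$$
The first factor is positive and does not depend on $p$. The second tends to $1/2$ by the central limit theorem, since $U$ is a sum of $p$ independent, identically distributed variables with mean $1+c$ and finite positive variance. Finally, $\rho(\delta_{JS})\to(c+\frac2{n+2})/(1+c)$ by (2.3) and (2.2). ■

With $B=\{A\ge1\}$, the same proof works for every $\sigma$, and $\delta_\psi$ is then the positive-part James-Stein estimator. So (3.1) alone does not imply (3.2), and the fixed-$n$ limit quoted in [10] for the positive-part estimator does not hold.

## V. Appendix

The following inequalities are classical; compare [10, Lemma 3] and the bounds in [6]. One integral proves both.

**Lemma 5** *For $s>0$ we have $EU^{-s}\le E_0U^{-s}$. For $p\ge5$,*
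$$EU^{-1}\le\frac1{p-4+\lambda}\le\frac a{p-4}.$$

**Proof.** Completing the square in the Gaussian integral gives $Ee^{-tU}=(1+2t)^{-p/2}e^{-\lambda t/(1+2t)}$ for $t\ge0$. Since $\Gamma(s)u^{-s}=\int_0^\infty t^{s-1}e^{-tu}\,dt$, Tonelli's theorem gives
$$EU^{-s}=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}(1+2t)^{-p/2}e^{-\lambda t/(1+2t)}\,dt.$$
The integrand is largest at $\lambda=0$, which proves the first claim. For $s=1$, substitute $x=2t/(1+2t)$ and use $1-x\le e^{-x}$:
$$EU^{-1}=\frac12\int_0^1(1-x)^{(p-4)/2}e^{-\lambda x/2}\,dx\le\frac12\int_0^\infty e^{-(p-4+\lambda)x/2}\,dx=\frac1{p-4+\lambda}.$$
The last inequality of the lemma is equivalent to $(p-4)(p+\lambda)\le p(p-4+\lambda)$, which holds because $\lambda\ge0$. ■

## VI. Conclusion

The limits in [10] have a common cause: on the scale $\sigma\sqrt p$, the estimators approach the rule $(1-aV)X$ in $L^2$. For both families the distance on this scale is $O(p^{-1/2})$ with known variance and $O(p^{-1/2}+n^{-1/2})$ with unknown variance, uniformly in $\theta$, in $2<r<(p+2)/2$, and in $l\psi$ satisfying (3.1). For fixed $n$ and under (H), the distance for the Benmansour–Mourid family is still $O(p^{-1/2})$, provided the correction vanishes for $\|X\|^2/\sigma^2>M(p-2)$ with a constant $M<1+c$. Proposition 4 shows that this condition on $M$ cannot be relaxed.

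## References

[1]. A. Benkhaled and A. Hamdaoui, General classes of shrinkage estimators for the multivariate normal mean with unknown variance: minimaxity and limit of risks ratios, *Kragujevac Journal of Mathematics, 46(2)*, 2022, 193-213.

[2]. A. Benkhaled, M. Terbeche and A. Hamdaoui, Polynomials shrinkage estimators of a multivariate normal mean, *arXiv:2107.14021*, 2021.

[3]. D. Benmansour and A. Hamdaoui, Limit of the ratio of risks of James-Stein estimators with unknown variance, *Far East Journal of Theoretical Statistics, 36(1)*, 2011, 31-53.

[4]. D. Benmansour and T. Mourid, Etude d'une classe d'estimateurs avec rétrécisseur de la moyenne d'une loi gaussienne, *Annales de l'ISUP, 51*, 2007.

[5]. R. Beran, The unbearable transparency of Stein estimation, *IMS Collections, 7*, 2010, 25-34.

[6]. G. Casella and J.T. Hwang, Limit expressions for the risk of James-Stein estimators, *Canadian Journal of Statistics, 10(4)*, 1982, 305-309.

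[7]. D.L. Donoho and I.M. Johnstone, Adapting to unknown smoothness via wavelet shrinkage, *Journal of the American Statistical Association, 90*, 1995, 1200-1224.

[8]. A. Hamdaoui and D. Benmansour, Asymptotic properties of risks ratios of shrinkage estimators, *Hacettepe Journal of Mathematics and Statistics, 44(5)*, 2015, 1181-1195.

[9]. A. Hamdaoui and N. Mezouar, Risks ratios of shrinkage estimators for the multivariate normal mean, *Journal of Mathematics and Statistics, 13(2)*, 2017, 77-87.

[10]. A. Hamdaoui, N. Mezouar, D. Benmansour and D. Bouguenna, Examples of shrinkage estimators of the mean, dominating the maximum likelihood estimator in larges dimension, *IOSR Journal of Mathematics, 12(3)*, 2016, 14-28.

[11]. W. James and C. Stein, Estimation with quadratic loss, *Proc. Fourth Berkeley Symp. Math. Statist. Prob., 1*, 1961, 361-379.

[12]. T.F. Li and W.H. Kuo, Generalized James-Stein estimators, *Communications in Statistics - Theory and Methods, 11(20)*, 1982, 2249-2257.

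[13]. Y. Maruyama and A. Takemura, A new perspective on dominating the James-Stein estimator, *arXiv:2509.17504*, 2025.

[14]. C. Stein, Inadmissibility of the usual estimator for the mean of a multivariate normal distribution, *Proc. Third Berkeley Symp. Math. Statist. Prob., 1*, 1956, 197-206.
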